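\documentclass[10pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Amc}{\mathcal{A}}
\newcommand{\Cmc}{\mathcal{C}}
\newcommand{\Fmc}{\mathcal{F}}
\newcommand{\Gmc}{\mathcal{G}}
\newcommand{\Hmc}{\mathcal{H}}
\newcommand{\Lmc}{\mathcal{L}}
\newcommand{\Mmc}{\mathcal{M}}
\newcommand{\dens}{\varsigma}
\newcommand{\Cz}{\mathcal{C}_0^{2,\alpha}(\bar G)}
\newcommand{\Ca}{\mathcal{C}^{\alpha}(\bar G)}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Quasistationary Distributions and Ergodic Control\\
via the Fredholm Alternative}
\author{Claude}
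\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Budhiraja, Dupuis, Nyquist and Wu described the quasistationary distribution
(QSD) of a diffusion, and its exit rate, through two dual ergodic control
problems with a state constraint. We give one short proof of their results for
both problems, with two misprints corrected. The hypotheses are theirs: a
bounded $\Cmc^{2,\alpha}$ domain, a $\Cmc^{1,\alpha}$ drift, and a uniformly
nondegenerate $\Cmc^{2,\alpha}$ diffusion coefficient. The lower bound on the
cost and the unique invariant law of the optimal process are both obtained from
a single linear Dirichlet problem, posed at the principal eigenvalue. No
perturbation of the domain, transition density or ergodicity theorem is used.
The argument also identifies the QSD without the extra smoothness that the
original paper assumes for that step.
\end{abstract}

\section{Introduction}

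Let $X$ be a diffusion in $\R^d$ that is killed when it leaves a domain $G$. A
quasistationary distribution (QSD) is an initial law that is reproduced at every
later time by conditioning on survival. When $G$ is bounded and smooth and $X$
is nondegenerate with smooth coefficients, the QSD is governed by the principal
Dirichlet eigenvalue $\lambda$ of the generator, together with the positive
eigenfunctions $\psi$ of the generator and $\varphi$ of its adjoint. Accounts of
the general theory can be found in \cite{CMS,MV,CV}.

Budhiraja, Dupuis, Nyquist and Wu \cite{BDNW} expressed these objects through
two ergodic control problems, one for the generator and one for a weighted
adjoint. In each, a controller pays a quadratic cost to keep the state in $G$
forever. Their main results, \cite[Theorems 2.5 and 2.7]{BDNW}, hold under
Assumption \ref{ass:main} below. They say that both problems have optimal cost
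$\lambda$, that the Hamilton--Jacobi--Bellman (HJB) equations with infinite
boundary values are well posed and produce optimal feedback controls, and that
both optimal processes have $\varphi\psi\,dx$ as their only invariant law. Our
aim is a simpler proof of these statements.

The difficulty is that the solution of the HJB equation is infinite on
$\partial G$, as is the optimal drift. To bound the cost of an arbitrary control
from below, \cite{BDNW} constructs smooth domains that decrease to $G$, solves
an eigenvalue problem on each, and invokes the continuity of the principal
eigenvalue under this approximation \cite{BR}. For the invariant law, the
stationary forward equation is checked by a separate expansion in each problem;
the passage from that equation to invariance and uniqueness is left implicit.
Existence and uniqueness of the QSD are taken from \cite{CV}. Its density is
then found from an identity for the killed transition density, under stronger
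smoothness assumptions.

We replace all of these steps by one linear equation on $G$ itself. Write $\Mmc$
for the operator of either problem and $h$ for its principal eigenfunction. By
the Fredholm alternative, for each H\"older continuous $f$ there is a constant
$k$ for which
\begin{equation}\label{eq:intro}
(\Mmc+\lambda)v=f-kh\ \text{ in }G,\qquad v=0\ \text{ on }\partial G
\end{equation}
has a solution, and $v/h$ is bounded by Hopf's lemma. We use this twice. When
$f$ is $h$ times a test function, $v/h$ is a bounded solution of the Poisson
equation for the optimal process. This gives the invariant law and its
uniqueness, and from these the QSD. When $f=-(\Mmc+\lambda)1$ and $v$ is chosen
nonnegative, $-\log(1+v+Th)$ is $\Cmc^2$ up to the boundary and satisfies the
HJB equation in $G$ with an error of order $1/T$. This gives the lower bound on
the cost over $[0,T]$. The elliptic theory involved consists of the existence
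and simplicity of the principal eigenvalue, and the Schauder theory and Hopf
lemma on which its usual construction rests.

Several ingredients are old. The logarithmic transformation was applied to exit
and eigenvalue problems by Fleming \cite{Fl} and Holland \cite{Ho}. Ergodic
control with a state constraint and infinite boundary values goes back, for
Brownian noise, to Lasry and Lions \cite{LL}; see \cite{LT} for a recent
non-Markovian treatment of the discounted problem. The optimal process of the
first problem is the conditioned diffusion, or $Q$-process, studied in
\cite{Pi,GQZ}. Our treatment of the HJB equation, of confinement, and of the
upper bound on the cost is essentially that of \cite{BDNW}. Controlling time
averages through a Poisson equation is a standard device (see, e.g.,
\cite{MST}), and we combine it with the Krylov--Bogoliubov argument.

Besides \cite{BDNW}, two papers are especially close. Arapostathis and Borkar
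\cite{AB} prove geometric ergodicity of the $Q$-process on $\Cmc^{2,1}$ domains
and a stationary variational formula for $\lambda$, again by enlarging the
domain, and with the help of a Foster--Lyapunov theorem. We follow their use of
Girsanov's theorem to pass to the killed process. Porretta and Ricciardi
\cite{PR}, working with Brownian noise and power costs, approach the invariant
law through the linearized HJB equation, which they analyze by means of boundary
asymptotics and gradient estimates. For quadratic cost, \eqref{eq:intro} makes
such estimates unnecessary. What we have not seen elsewhere is the test function
$-\log(1+v+Th)$, and the resulting reduction of both control problems to
\eqref{eq:intro}.

Section \ref{sec:results} gives the hypotheses, the classical facts that we
quote, and the results: Theorem \ref{thm:main} on the two control problems and
Theorem \ref{thm:qsd} on the QSD. Section \ref{sec:proofs} contains the proofs,
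which use no result from \cite{BDNW}.

\subsection{Notation}

A domain is a connected open subset of $\R^d$. We write $Df$ and $D^2f$ for the
gradient and Hessian, $\|\cdot\|$ for the Euclidean norm, and $\|f\|_\infty$ for
$\sup_G|f|$. The usual H\"older spaces are denoted $\Ca$ and
$\Cmc^{k,\alpha}(\bar G)$, and $\Cz$ consists of the functions in
$\Cmc^{2,\alpha}(\bar G)$ that vanish on $\partial G$. Smooth functions with
compact support in $G$ form the space $\Cmc_c^\infty(G)$, and are extended by
zero outside $G$. For a measure $\pi$ on $G$ we put $\pi(f)\doteq\int_Gf\,d\pi$.
A subscript on $P$ or $E$ indicates the initial state or initial law.

\section{Assumptions and Main Results}\label{sec:results}

Fix a bounded domain $G$, and an $m$-dimensional Brownian motion $B$ on a
filtered probability space $(\Omega,\Fmc,P,\{\Fmc_t\})$. Given Lipschitz maps
$b:\R^d\to\R^d$ and $\sigma:\R^d\to\R^{d\times m}$, let $X$ solve
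\[
dX(t)=b(X(t))\,dt+\sigma(X(t))\,dB(t).
\]
Put $a\doteq\sigma\sigma^T$ and $\tau_\partial\doteq\inf\{t\ge0:X(t)\notin G\}$.

\begin{definition}
A QSD for $X$ is a probability measure $\nu$ on $G$ such that
$P_\nu(X(t)\in A\mid\tau_\partial>t)=\nu(A)$ for all $t\ge0$ and all Borel sets
$A\subset G$.
\end{definition}

Our only further hypothesis is \cite[Assumption 2.2]{BDNW}.

\begin{assumption}\label{ass:main}
There is $\alpha\in(0,1]$ such that $\partial G$ is of class $\Cmc^{2,\alpha}$
and, on an open neighborhood of $\bar G$, $\sigma$ is $\Cmc^{2,\alpha}$, $b$ is
$\Cmc^{1,\alpha}$, and $a$ is uniformly positive definite.
\end{assumption}

Lowering $\alpha$ preserves this assumption, so from now on $\alpha<1$. The
generator of $X$ and its formal adjoint are
\[
\Lmc f\doteq b\cdot Df+\tfrac12\tr[aD^2f],\qquad
\Lmc^*f\doteq\beta\cdot Df+\tfrac12\tr[aD^2f]-cf,
\]
with $\beta_i\doteq-b_i+\sum_j(a_{ij})_{x_j}$ and
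$c\doteq\sum_i(b_i)_{x_i}-\frac12\sum_{i,j}(a_{ij})_{x_ix_j}$. Integration by
parts gives
\begin{equation}\label{eq:green}
\int_Gw\,\Lmc v\,dx=\int_Gv\,\Lmc^*w\,dx,\qquad v,w\in\Cz,
\end{equation}
since each boundary term has an undifferentiated factor $v$ or $w$. For a
strictly positive weight $\dens\in\Cmc^2(\R^d)\cap\Cmc^{2,\alpha}(\bar G)$, the
adjoint of $\Lmc$ relative to $\dens\,dx$ is
\[
\Lmc^*_\dens f\doteq\frac{\Lmc^*(\dens f)}{\dens}
=\tilde\beta\cdot Df+\tfrac12\tr[aD^2f]-\tilde cf,\qquad
\tilde\beta\doteq\beta+\frac{aD\dens}{\dens},\quad
\tilde c\doteq-\frac{\Lmc^*\dens}{\dens}.
\]

The next theorem lists the textbook facts about elliptic operators that we
quote. For part 1 see \cite[Theorems 6.14 and 6.19]{GT}, for part 2 see
\cite[Chapter 1]{Du}, and for part 3 see \cite[Lemma 3.4]{GT}.

\begin{theorem}[Classical]\label{thm:classical}
Under Assumption \ref{ass:main}, consider an operator
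\begin{equation}\label{eq:M}
\Mmc f=g\cdot Df+\tfrac12\tr[aD^2f]-qf,\qquad g_1,\dots,g_d,q\in\Ca.
\end{equation}
\begin{enumerate}
\item (Schauder.) For $r\ge\|q\|_\infty$, $\Mmc-r$ is an isomorphism from $\Cz$
onto $\Ca$. If $w\in\Cmc^2(G)\cap\Cmc(\bar G)$ vanishes on $\partial G$ and
$\Mmc w=-\gamma w$ in $G$ for some $\gamma\in\R$, then $w\in\Cz$.
\item (Krein--Rutman.) There is $\lambda\in\R$ such that the kernel of
$\Mmc+\lambda$ in $\Cz$ is spanned by a function $h$ that is strictly positive
in $G$. If $q=0$, then $\lambda>0$.
\item (Hopf.) The inward normal derivative of $h$ is strictly positive on
$\partial G$. Consequently $v/h$ is bounded on $G$ for each $v\in\Cz$.
\end{enumerate}
\end{theorem}

Let $\psi$ and $\varphi$ be the positive eigenfunctions that part 2 provides for
$\Lmc$ and $\Lmc^*$. Taking $(v,w)=(\psi,\varphi)$ in \eqref{eq:green} shows
that the two eigenvalues agree, and from here on $\lambda>0$ is their common
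value. We normalize so that $\int_G\varphi\,dx=\int_G\varphi\psi\,dx=1$, and set
\[
\mu(dx)\doteq\varphi(x)\psi(x)\,dx .
\]

\subsection{Two Ergodic Control Problems}

Each problem is specified by an operator of the form \eqref{eq:M}. The following
table lists its coefficients, its eigenfunction $h$, and a dual eigenfunction
$\rho$.
\[
\begin{array}{l|ccccc}
 &\Mmc&g&q&h&\rho\\ \hline
\text{Problem I (generator)}&\Lmc&b&0&\psi&\varphi\\
\text{Problem II (adjoint)}&\Lmc^*_\dens&\tilde\beta&\tilde c&\varphi/\dens&\dens\psi
\end{array}
\]
Multiplication by $\dens$ is a bijection of $\Cz$. Hence in both rows $h$ spans
the kernel of $\Mmc+\lambda$ and, by \eqref{eq:green},
\begin{equation}\label{eq:dual}
h\rho\,dx=\mu(dx),\qquad
\int_G\rho\,(\Mmc+\lambda)v\,dx=0\quad\text{for all }v\in\Cz.
\end{equation}
Also, $g$ is $\Cmc^1$ on $G$ in both rows. These shared properties let us treat
the two problems together.

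A control is an $\R^m$-valued progressively measurable process $u$ with
$\int_0^T\|u(t)\|^2dt<\infty$ a.s.\ for all $T$. It is \emph{admissible} for
$x\in G$, written $u\in\Amc(x)$, if
\begin{equation}\label{eq:state}
dY(t)=\big[g(Y(t))+\sigma(Y(t))u(t)\big]dt+\sigma(Y(t))\,dB(t),\qquad Y(0)=x
\end{equation}
has a unique continuous adapted solution and this solution a.s.\ never leaves
$G$. (The values of $g$ outside $G$ play no role.) The finite horizon cost and
the optimal ergodic cost are
\[
J_T(x,u)\doteq E_x\int_0^T\Big[\tfrac12\|u(t)\|^2+q(Y(t))\Big]dt,\qquad
J(x)\doteq\inf_{u\in\Amc(x)}\limsup_{T\to\infty}\frac{J_T(x,u)}{T}.
\]
For $W\in\Cmc^2(G)$ let
\[
\Hmc W\doteq\tfrac12\tr[aD^2W]
+\min_{u\in\R^m}\Big[(g+\sigma u)\cdot DW+\tfrac12\|u\|^2+q\Big].
\]
The HJB equation asks for a pair $(\Gamma,\gamma)\in\Cmc^2(G)\times\R$ with
\begin{equation}\label{eq:hjb}
\Hmc\Gamma=\gamma\ \text{ in }G,\qquad
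\Gamma(x)\to\infty\ \text{ as }x\to\partial G.
\end{equation}

For Problem I the next theorem is \cite[Theorem 2.5]{BDNW}, and for Problem II
it is \cite[Theorem 2.7]{BDNW}, with the parts numbered in the same way (see
Remark \ref{rem:compare}).

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:main}, consider Problem I, or Problem II with any
weight $\dens$ as above. Put $V\doteq-\log h$.
\begin{enumerate}
\item $(V,\lambda)$ is a solution of \eqref{eq:hjb}.
\item If $(\Gamma,\gamma)$ is any solution of \eqref{eq:hjb}, then
$\gamma=\lambda$ and $\Gamma-V$ is constant.
\item For each $x\in G$ the equation
\begin{equation}\label{eq:closed}
dY^*(t)=(g-aDV)(Y^*(t))\,dt+\sigma(Y^*(t))\,dB(t),\qquad Y^*(0)=x
\end{equation}
has a unique strong solution, which a.s.\ stays in $G$ for all time. The control
$u^*(t)\doteq-(\sigma^TDV)(Y^*(t))$ belongs to $\Amc(x)$.
\item $Y^*$ is a Markov process on $G$, and $\mu$ is its unique invariant
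probability measure.
\item For every $x\in G$, the optimal cost $J(x)$ equals $\lambda$.
\item For every $x\in G$ the control $u^*$ is optimal, and
\begin{equation}\label{eq:lambda}
\lambda=\lim_{T\to\infty}\frac{J_T(x,u^*)}{T}
=\int_G\Big[\tfrac12DV\cdot aDV+q\Big]d\mu .
\end{equation}
\end{enumerate}
\end{theorem}

The link with quasistationarity is a consequence.

\begin{theorem}\label{thm:qsd}
Under Assumption \ref{ass:main}, $\nu(dx)\doteq\varphi(x)\,dx$ is the unique QSD
for $X$. In particular, if $(\Gamma,\gamma)$ solves \eqref{eq:hjb} for Problem
II, then the density of the QSD is proportional to $\dens e^{-\Gamma}$.
\end{theorem}

\begin{remark}\label{rem:compare}
We compare these statements with those in the March 2021 version of \cite{BDNW}.
\begin{enumerate}
\item Two misprints in Theorem 2.7 there are corrected here. Its part 2 refers
to the HJB equation of Problem I, where that of Problem II is meant. In its last
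display the factor $\frac12$ also multiplies $\tilde c$, which is incompatible
with \eqref{eq:lambda} unless $\mu(\tilde c)=0$. For example, $d=m=1$,
$\sigma=\dens=1$ and $b(x)=x$ give $\tilde c\equiv1$.
\item The formula $\nu=\varphi\,dx$ is proved in \cite[Theorem 2.4(6)]{BDNW}
when $\partial G$ is $\Cmc^{4,\alpha}$ and $\sigma$ is $\Cmc^{3,\alpha}$.
Theorem \ref{thm:qsd} needs neither condition. It also shows that the
normalization $\nu(\psi)=1$ used there agrees with ours.
\item The known limit $e^{\lambda t}P_x(\tau_\partial>t)\to\psi(x)$, which
\cite{BDNW} quotes from \cite{CV} as background, is neither used nor reproved
here.
\end{enumerate}
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{A linear lemma}

\begin{lemma}\label{lem:linear}
Let $f\in\Ca$ and $k\doteq\int_Gf\rho\,dx$. There are $v\in\Cz$ and $C<\infty$
such that
\[
(\Mmc+\lambda)v=f-kh\qquad\text{and}\qquad0\le v\le Ch .
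\]
\end{lemma}

\begin{proof}
The inclusion of $\Cz$ in $\Ca$ is compact, by the Arzel\`a--Ascoli theorem. So,
by Theorem \ref{thm:classical}(1), $\Mmc+\lambda:\Cz\to\Ca$ is a compact
perturbation of an isomorphism, and has Fredholm index zero. Its kernel has
dimension one, and hence its range has codimension one. By \eqref{eq:dual} the
range lies in the hyperplane $\{F:\int_GF\rho\,dx=0\}$, and so it is this
hyperplane. Since $\int_Gh\rho\,dx=1$, the hyperplane contains $f-kh$, which
gives a solution $v$. By Theorem \ref{thm:classical}(3), $v/h$ is bounded.
Adding a multiple of $h$ makes $v$ nonnegative and preserves the equation.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $W\in\Cmc^2(G)$. The minimum in $\Hmc W$ is attained at $u=-\sigma^TDW$, and
therefore
\begin{equation}\label{eq:log}
\Hmc W=\tfrac12\tr[aD^2W]+g\cdot DW-\tfrac12DW\cdot aDW+q=-e^{W}\Mmc(e^{-W}).
\end{equation}
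If $Y$ solves \eqref{eq:state}, then as long as $Y$ has not left $G$, It\^o's
formula and completion of the square give
\begin{equation}\label{eq:ito}
\begin{aligned}
&W(Y(t))-W(x)+\int_0^t\Big[\tfrac12\|u\|^2+q(Y)\Big]ds\\
&\qquad=\int_0^t\Big[\Hmc W(Y)+\tfrac12\big\|u+(\sigma^TDW)(Y)\big\|^2\Big]ds
+\int_0^t(\sigma^TDW)(Y)\cdot dB .
\end{aligned}
\end{equation}

\paragraph{Parts 1 and 2.}
By \eqref{eq:log}, $\Hmc V=-\Mmc h/h=\lambda$, and $V$ diverges at $\partial G$
because $h$ vanishes there. Conversely, let $(\Gamma,\gamma)$ solve
\eqref{eq:hjb}. Then $w\doteq e^{-\Gamma}$ extends continuously by zero to
$\partial G$ and $\Mmc w=-\gamma w$, so $w\in\Cz$ by Theorem
\ref{thm:classical}(1). Now \eqref{eq:dual} reads
$(\lambda-\gamma)\int_Gw\rho\,dx=0$. Thus $\gamma=\lambda$, and $w$ is a
positive multiple of $h$.

\paragraph{Part 3 and the upper bound.}
Put $V_0\doteq V-\min_GV\ge0$. The open sets $G_n\doteq\{V_0<n\}$ increase to
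$G$ and have compact closure in $G$. Multiply the drift in \eqref{eq:closed} by
a function in $\Cmc_c^\infty(G)$ that equals one on $\bar G_n$. The resulting
equation has Lipschitz coefficients on $\R^d$. Let $Y_n$ be its solution and
$\tau_n$ the exit time of $Y_n$ from $G_n$. By local pathwise uniqueness, the
processes $Y_n$ on $[0,\tau_n]$ fit together into the unique solution $Y^*$ of
\eqref{eq:closed} on $[0,\lim_n\tau_n)$.

Let $x\in G_n$, and apply \eqref{eq:ito} with $W=V_0$ and $u=u^*$ at time
$T\wedge\tau_n$. The square on the right vanishes and the stochastic integrand
is bounded, so
\begin{equation}\label{eq:stopped}
E_xV_0(Y^*(T\wedge\tau_n))
+E_x\int_0^{T\wedge\tau_n}\Big[\tfrac12\|u^*\|^2+q(Y^*)\Big]ds
\le V_0(x)+\lambda T .
\end{equation}
Since $V_0=n$ on $\partial G_n$, it follows that
\begin{equation}\label{eq:exit}
P_x(\tau_n\le T)\le\frac{V_0(x)+(\lambda+\|q\|_\infty)T}{n}.
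\end{equation}
Hence $\tau_n\uparrow\infty$ a.s. Thus $Y^*$ stays in $G$ for all time, and
$u^*$ has continuous paths. Next regard $u^*$ as a fixed process in
\eqref{eq:state}. It is bounded on $[0,\tau_n]$, so on that interval the
coefficients are uniformly Lipschitz in the state on $\bar G_n$. Any solution
therefore agrees with $Y^*$ up to each $\tau_n$, and $u^*\in\Amc(x)$. This
proves part 3.

Now drop the first term of \eqref{eq:stopped} and let $n\to\infty$, using
monotone convergence for $\|u^*\|^2$ and bounded convergence for $q$. This gives
\begin{equation}\label{eq:upper}
J_T(x,u^*)\le\lambda T+V_0(x).
\end{equation}

\paragraph{Part 4.}
Write $Q_tf(x)\doteq E_xf(Y^*(t))$, and let $f\in\Cmc_c^\infty(G)$. Having
Lipschitz coefficients, $Y_n$ is Markov and $E_xf(Y_n(t))$ is continuous in $x$.
By \eqref{eq:exit}, $E_xf(Y_n(t))\to Q_tf(x)$ locally uniformly on $G$, so
$Q_tf$ is continuous. Moreover, on any bounded time interval $Y_n=Y^*$ for all
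large $n$ a.s., so the Markov property passes to $Y^*$ by bounded convergence.

Since $-DV=Dh/h$ and $(\Mmc+\lambda)h=0$, the product rule shows that the
generator of $Y^*$ is
\[
\Gmc w\doteq(g-aDV)\cdot Dw+\tfrac12\tr[aD^2w]=\frac1h(\Mmc+\lambda)(hw),
\qquad w\in\Cmc^2(G).
\]
Apply Lemma \ref{lem:linear} to $fh$, for which $k=\mu(f)$. Then $w\doteq v/h$
satisfies $0\le w\le C$ and $\Gmc w=f-\mu(f)$. The local martingale
$w(Y^*(t))-\int_0^t\Gmc w(Y^*(s))\,ds$ is bounded on bounded time intervals, and
so is a martingale. Taking expectations,
\begin{equation}\label{eq:average}
\Big|\frac1T\int_0^TQ_tf(x)\,dt-\mu(f)\Big|
=\frac{|Q_Tw(x)-w(x)|}{T}\le\frac CT\qquad\text{for all }x\in G .
\end{equation}
If $\pi$ is an invariant probability measure, integration against $\pi$ gives
$|\pi(f)-\mu(f)|\le C/T$ for every $T$. As $f$ is arbitrary, $\pi=\mu$.

To see that $\mu$ is invariant, fix $x$ and let
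$\pi_T\doteq T^{-1}\int_0^TP_x(Y^*(t)\in\cdot\,)\,dt$. By \eqref{eq:average},
$\pi_T\to\mu$ vaguely on $G$, and therefore weakly, since $\mu(G)=1$. For
$f\in\Cmc_c^\infty(G)$ and $s\ge0$, the function $Q_sf$ is bounded and
continuous, and $|\pi_T(Q_sf)-\pi_T(f)|\le2s\|f\|_\infty/T$. In the limit,
$\mu(Q_sf)=\mu(f)$.

\paragraph{Parts 5 and 6.}
Let $v$ and $k$ be given by Lemma \ref{lem:linear} for $f=q-\lambda$. For $T>0$
set
\[
h_T\doteq1+v+Th,\qquad W\doteq-\log h_T .
\]
Because $h_T\ge1$, we have $W\in\Cmc^2(\bar G)$ and $W\le0$. Because
$(\Mmc+\lambda)1=\lambda-q$, we have $(\Mmc+\lambda)h_T=-kh$. Together with
\eqref{eq:log} and $h_T\ge Th$, this yields
\[
\Hmc W=\lambda+\frac{kh}{h_T}\ge\lambda-\frac{|k|}{T}.
\]
Use this $W$ in \eqref{eq:ito} at time $T$, with an arbitrary $u\in\Amc(x)$. The
stochastic integrand is bounded. Discarding the square on the right and the term
$W(Y(T))\le0$ on the left, and taking expectations, we obtain
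\begin{equation}\label{eq:lower}
J_T(x,u)\ge\lambda T-|k|-\log h_T(x)\ge\lambda T-\log(1+T)-K,
\end{equation}
where $K\doteq|k|+\log(1+\|v\|_\infty+\|h\|_\infty)$ does not depend on $x$, $u$
or $T$. Dividing \eqref{eq:upper} and \eqref{eq:lower} by $T$ and letting
$T\to\infty$ proves part 5, the optimality of $u^*$, and the first equality in
\eqref{eq:lambda}.

For the second equality, the function $\ell\doteq\frac12DV\cdot aDV+q$ is
bounded below, and $J_T(x,u^*)=\int_0^TQ_t\ell(x)\,dt$. Integrating
\eqref{eq:upper} and \eqref{eq:lower} against the invariant measure $\mu$
therefore gives
\[
\lambda T-\log(1+T)-K\le T\mu(\ell)\le\lambda T+\mu(V_0).
\]
Here $\mu(V_0)<\infty$, since $\rho$ and $h\log h$ are bounded. Dividing by $T$
and letting $T\to\infty$ shows that $\mu(\ell)=\lambda$. \qed

\subsection{Proof of Theorem \ref{thm:qsd}}

We use the notation of the last proof for Problem I, and put
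$S_tf(x)\doteq E_x[f(X(t))1_{\{t<\tau_\partial\}}]$. The first step is Doob's
transformation formula, derived as in \cite[Section 3.2]{AB}:
\begin{equation}\label{eq:doob}
S_t(\psi f)=e^{-\lambda t}\,\psi\,Q_tf\qquad\text{for all Borel }f\ge0 .
\end{equation}
Let $x\in G_n$, and let $\theta_n$ be the exit time of $X$ from $G_n$. Since
$\Lmc\psi=-\lambda\psi$, It\^o's formula shows that
\[
N(t)\doteq e^{\lambda(t\wedge\theta_n)}\frac{\psi(X(t\wedge\theta_n))}{\psi(x)}
\]
is the stochastic exponential of
$-\int_0^{t\wedge\theta_n}(\sigma^TDV)(X)\cdot dB$, whose integrand is bounded.
By Girsanov's theorem, under $N(t)\,dP_x$ the process $X$ is a weak solution of
\eqref{eq:closed} up to time $t\wedge\theta_n$. The coefficients of that
equation are Lipschitz on $\bar G_n$, so the stopped solution is unique in law.
Hence
\[
E_x\big[f(Y^*(t))1_{\{t<\tau_n\}}\big]
=\frac{e^{\lambda t}}{\psi(x)}E_x\big[(\psi f)(X(t))1_{\{t<\theta_n\}}\big].
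\]
As $n\to\infty$ we have $\tau_n\uparrow\infty$ and
$\{t<\theta_n\}\uparrow\{t<\tau_\partial\}$, and monotone convergence gives
\eqref{eq:doob}.

Take $f=1_A/\psi$ in \eqref{eq:doob} and integrate against $\nu=\varphi\,dx$.
Since $\mu$ is invariant,
\[
P_\nu(X(t)\in A,\ \tau_\partial>t)=e^{-\lambda t}\mu(Q_tf)
=e^{-\lambda t}\mu(f)=e^{-\lambda t}\nu(A).
\]
Dividing by the same identity for $A=G$ shows that $\nu$ is a QSD.

Conversely, let $\nu'$ be a QSD and $p_t\doteq P_{\nu'}(\tau_\partial>t)$. The
definition of a QSD and \eqref{eq:doob} give
\[
p_t\,\nu'(\psi f)=\nu'(S_t(\psi f))=e^{-\lambda t}\nu'(\psi Q_tf)
\qquad\text{for all Borel }f\ge0 .
\]
As $0<\nu'(\psi)<\infty$, the choice $f=1$ shows that $p_t=e^{-\lambda t}$. The
probability measure $\psi\,d\nu'/\nu'(\psi)$ is therefore invariant for $Y^*$,
and equals $\mu$ by Theorem \ref{thm:main}(4). Thus $\nu'$ is a multiple of
$\varphi\,dx$, that is, $\nu'=\nu$. The last assertion follows from Theorem
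\ref{thm:main}(2), because $\varphi=\dens e^{-V}$ in Problem II. \qed

\end{document}
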